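\documentclass[12pt,reqno]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amssymb,mathtools}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{coro}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\uin}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\disc}{disc}
\DeclareMathOperator{\ddim}{ddim}
\DeclareMathOperator{\wid}{wid}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title[Thick Simplices and Kernel Density Coresets]{Thick Simplices Are the Only Obstruction to Small Coresets for Kernel Density Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

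\begin{document}

\begin{abstract}
We determine which subsets $X$ of a Hilbert space admit weighted kernel density coresets of size $O(1/\varepsilon)$, uniformly in the bandwidth and with queries anywhere in the space. For the Gaussian, Laplacian, Mat\'ern and Cauchy kernels the answer is the same: there must be a finite $\sigma$ such that every $k$-simplex with vertices in $X$ has width at most $\sigma/k$ times its diameter. For the least such $\sigma$, the best constant in front of $1/\varepsilon$ lies between $\Omega(\sigma)$ and $O(\sigma^2)$, and both extremes occur for the Gaussian kernel. Simplices also characterize every polynomial rate strictly between $1/\varepsilon$ and $1/\varepsilon^2$, and the corresponding growth of the kernel discrepancy. No bound depends on the ambient dimension or on the radius of the data. As an application we find the optimal coreset exponent for data on $d$-dimensional $C^\ell$ surfaces, which changes at $d=2\ell$.
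\end{abstract}

\maketitle

\section{Introduction}

A coreset replaces a large data set by a small one whose kernel density estimator is almost the same at every query point. In the worst case, error $\varepsilon$ requires about $1/\varepsilon$ points in fixed dimension and about $1/\varepsilon^2$ points in high dimension. High-dimensional data is often far from the worst case, so one would like to know which of its features decides between these rates.

Bozzai and Rothvoss \cite{BR} stressed that coreset bounds should depend on the geometry of the data set and place no restriction on the queries. Using chaining, they proved such bounds in terms of the radius of the data and the ambient dimension. We identify a quantity that replaces both parameters and that also gives a lower bound for every data set.

Throughout, $H$ is a real Hilbert space of finite or infinite dimension, and $X\subseteq H$ has at least two points. The set $X$ may be a finite data set, or an infinite domain from which data sets are drawn.

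\begin{definition}[Admissible Kernel]
A kernel with bandwidth $1/\alpha$ is \emph{admissible} if
\[
K_\alpha(x,y)=\int_0^\infty e^{-s\alpha^2\|x-y\|^2}\,d\mu(s)
\]
for a probability measure $\mu$ on $(0,\infty)$ with $\int|\log s|^3\,d\mu<\infty$.
\end{definition}

The Gaussian kernel has $\mu=\delta_1$. For the Laplacian and Mat\'ern kernels $\mu$ is an inverse gamma law, and for the Cauchy and inverse multiquadric kernels it is a gamma law.

\begin{definition}[Coreset Error and Discrepancy]
Let
\[
\err_K(X,m):=\sup_{\alpha>0}\ \sup_{p}\ \min_{q}\ \sup_{y\in H}\Big|\sum_x (p_x-q_x)K_\alpha(x,y)\Big|.
\]
Here $p$ ranges over finitely supported probability measures on $X$, and the \emph{weighted coreset} $q$ ranges over probability measures on at most $m$ points of the support of $p$. Let
\[
\disc_K(X,n):=\sup_{\alpha>0}\ \sup_{A\subseteq X,\ |A|\le n}\ \min_{\beta\in\{\pm1\}^A}\ \sup_{y\in H}\Big|\sum_{x\in A}\beta_xK_\alpha(x,y)\Big|.
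\]
\end{definition}

Thus the coreset or coloring may depend on the bandwidth, but the bound may not.

\subsection{The Thickness of a Simplex}

\begin{definition}[Thickness]
The \emph{width} of a finite set $S$ with at least two points is
\[
\wid(S):=\min\Big\{\Big\|\sum_{x\in S}a_xx\Big\|:\ \sum_xa_x=0,\ \sum_x|a_x|=2\Big\},
\]
and its \emph{thickness} is $\wid(S)/\diam(S)$. Let $\tau_k(X)$ be the supremum of the thickness over all $S\subseteq X$ with $|S|=k+1$, or $0$ if there is no such $S$. Put
\[
\sigma_m(X):=\max_{k\le m}k\,\tau_k(X),\qquad \sigma(X):=\sup_m\sigma_m(X).
\]
\end{definition}

If $S$ is affinely independent, $\wid(S)$ is the usual width of the simplex within its affine hull. Otherwise it is $0$. Equivalently, it is the largest gap with which hyperplanes can realize every bipartition of $S$. We have $1=\tau_1\ge\tau_2\ge\cdots$. A regular $k$-simplex has thickness of order $k^{-1/2}$, which is the largest possible order by Lemma \ref{thin}. In particular $\sigma(\R^D)$ has order $\sqrt D$.

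Call a set \emph{$r$-separated} if its pairwise distances exceed $r$. The \emph{doubling dimension} $\ddim(X)$ is the least $d\ge1$ such that, for all $r>0$ and $t\ge2$, an $r$-separated subset of $X$ has at most $t^d$ points in any ball of radius $tr$. This agrees with the usual definition up to a constant factor. It is monotone under inclusion, and $\ddim(X)\le\log_2|X|$.

\subsection{Summary of Known Results}

Random sampling gives coresets of size $O(1/\varepsilon^2)$ for every data set. For data in $\R^D$, Phillips \cite{Ph} improved on this by the discrepancy method. Phillips and Tai \cite{PT} obtained size $O(\sqrt{D\log(1/\varepsilon)}/\varepsilon)$, together with a worst-case lower bound of order $\min\{\sqrt D/\varepsilon,1/\varepsilon^2\}$. Karnin and Liberty \cite{KL} removed the logarithm when both the data and the queries are bounded. Tai \cite{Tai} proved $O_D(1/\varepsilon)$ for the Gaussian kernel.

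Bozzai and Rothvoss \cite{BR} obtained $O(\sqrt{D\log\log(1/\varepsilon)}/\varepsilon)$ for the Gaussian and Laplacian kernels when only the data is bounded. They also obtained $O_D(\sqrt{\log\log(1/\varepsilon)}/\varepsilon)$ for the Laplacian kernel on arbitrary data, and asked whether the iterated logarithm is needed. Cohen \cite{Co} observed that Tai's theorem covers the exponential and Hellinger kernels, and listed the Laplacian and Jensen--Shannon kernels as open.

Closest in aim to the present paper is the work of Carrell, Gong, Shetty, Dwivedi and Mackey \cite{CGSDM}. They replace $D$ in the chaining bound by the rank of the query set. They also prove intrinsic-dimension bounds for the Gaussian kernel on smooth manifolds at a fixed bandwidth. These are sufficient conditions for small coresets, and they do not come with a converse for the given data.

In general discrepancy theory, volumes characterize hereditary discrepancy up to a logarithm \cite{DNTT}, and determinants or singular values do so for the Euclidean norm \cite{NTZ,La}. For a kernel, the first result refers to the unit ball of the norm $a\mapsto\sup_y|\sum a_xK(x,y)|$, and leaves open how large that ball is. Our work estimates this norm in terms of the Euclidean geometry of the data.

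\begin{table}[ht]
\centering\small
\begin{tabular}{c|c|c}
Source & Coreset size & Data\\ \hline
Sampling & $O(1/\varepsilon^2)$ & any\\
\cite{PT} & $O(\sqrt{D\log(1/\varepsilon)}/\varepsilon)$ & in $\R^D$\\
\cite{Tai} & $O_D(1/\varepsilon)$ & in $\R^D$\\
\cite{BR} & $O(\sqrt{D\log\log(1/\varepsilon)}/\varepsilon)$ & bounded, in $\R^D$\\
New & $O(\sigma(X)^2/\varepsilon)$, weighted & any\\
New & $O(\varepsilon^{-1/\gamma})$, $\frac12<\gamma<1$ & $\tau_k=O(k^{-\gamma})$\\
New & $O(1/\varepsilon)$ & $\sum_k\tau_k<\infty$
\end{tabular}\vspace{2mm}
\caption{Coreset bounds for the Gaussian kernel}
\end{table}

\subsection{Our Contributions}

We write $\lesssim$ for inequality up to an absolute constant, and list any other dependence as a subscript. Put $d_m:=\min\{\ddim(X),\log_2(2m)\}$.

\begin{theorem}\label{Thm1}
For every admissible kernel $K$, every $X\subseteq H$ and every $m\ge1$,
\[
\tau_{2m-1}(X)\ \lesssim_K\ \err_K(X,m)\ \lesssim_K\ \sqrt{d_m}\,\frac{\sigma_m(X)}{m}.
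\]
\end{theorem}

Thin simplices force a small doubling dimension (Lemma \ref{basic}). Theorem \ref{Thm1} therefore yields a characterization in terms of simplices alone. Let
\[
\mathcal C_K(X):=\sup_m\ m\cdot\err_K(X,m).
\]
This is the best constant in a weighted coreset bound of the form $\lceil\mathcal C/\varepsilon\rceil$.

\begin{coro}\label{char}
For every admissible $K$ and every $X\subseteq H$,
\[
\sigma(X)\ \lesssim_K\ \mathcal C_K(X)\ \lesssim_K\ \sigma(X)\sqrt{\ddim(X)}\ \lesssim\ \sigma(X)^2 .
\]
Moreover, for $\frac12<\gamma\le1$ we have $\err_K(X,m)=O(m^{-\gamma})$ if and only if $\tau_k(X)=O(k^{-\gamma})$.
\end{coro}

Unweighted coresets come from full colorings. By the usual halving argument \cite{PT,BR}, colorings with discrepancy $O(n^{1-\gamma})$ and $|\sum_x\beta_x|=O(1)$ give unweighted coresets of size $O(\varepsilon^{-1/\gamma})$.

\begin{theorem}\label{Thm2}
Let $K$ be admissible, $X\subseteq H$ and $n\ge2$.
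\begin{enumerate}
\item[(a)] We have
\[
\sigma_{n-1}(X)\ \lesssim_K\ \disc_K(X,n)\ \lesssim_K\ \sqrt{d_n}\sum_{j\ge0:\ 2^j\le2n}\sigma_{2^j}(X).
\]
\item[(b)] If $d=\ddim(X)<\infty$ and $\int s^{-d}\,d\mu<\infty$, then
\[
\disc_K(X,n)\lesssim_{K,d}\sum_{k\le n}\tau_k(X).
\]
\end{enumerate}
Both upper bounds are attained by colorings with $|\sum_x\beta_x|=O(1)$.
\end{theorem}

The condition on $\mu$ in (b) holds for the Gaussian, Laplacian and Mat\'ern kernels. Part (a) determines $\disc_K(X,n)$ within a factor $O_K(\log^{3/2}n)$ for every $X$. For $\frac12<\gamma<1$ it shows that $\disc_K(X,n)=O(n^{1-\gamma})$ exactly when $\tau_k(X)=O(k^{-\gamma})$.

For the vertex set of a regular simplex, sampling shows that $\mathcal C_K(X)\lesssim\sigma(X)$. Our last theorem shows that the upper end of Corollary \ref{char} is also attained. In particular, the factor $\sqrt{d_m}$ in Theorem \ref{Thm1} cannot be improved.

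\begin{theorem}\label{Thm3}
Let $K$ be the Gaussian kernel. For every large $d$ there is a finite set $X$ with $\ddim(X)\le d$, $\sigma(X)\lesssim\sqrt d$ and $\mathcal C_K(X)\gtrsim d$.
\end{theorem}

The main work is the upper bound in Theorem \ref{Thm1}. If $\sigma(X)<\infty$, then in every ball the data is close to a low-dimensional flat, but that flat changes from ball to ball. We first split the kernel into pieces of radius $O(\sqrt d)$, where $d=\ddim(X)$. A query can interact with exponentially many pieces, so we cannot afford to balance each local flat separately. Instead we balance a few random linear functions, shared by all pieces, from which every local flat can be recovered. This bounds the gradient of the signed kernel sum at each query. Ordinary chaining over the queries would still diverge logarithmically, so we chain the tangent planes of the sum.

\section{Preliminaries}

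For a finite data set, only the length of the component of a query orthogonal to the data matters. Hence we may assume $H=\R^D$ whenever the data is finite. No constant will depend on $D$. We write $B(c,r)$ for closed balls, $B_2$ for the unit ball, $\|\cdot\|_F$ for the Frobenius norm, and $\circ$ for the entrywise product.

\subsection{Tools from Discrepancy Theory and Probability}

\begin{theorem}[Partial Coloring {\cite[Lemma 9]{Ro}}]\label{pc}
There is an absolute constant $\delta_0\in(0,1)$ with the following property. Let $V\subseteq\R^n$ be a subspace of codimension at most $\delta_0n$, let $\mathcal B\subseteq V$ be a closed symmetric convex set of standard Gaussian measure at least $e^{-\delta_0n}$ in $V$, and let $a^0\in(-1,1)^n$. Then for some $a\in\mathcal B$, the point $a^0+a$ lies in $[-1,1]^n$ and has at least $\delta_0n$ coordinates equal to $\pm1$.
\end{theorem}

\begin{theorem}[Restricted Invertibility \cite{SS}]\label{ri}
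If $v_1,\dots,v_k\in\R^j$ satisfy $\sum_iv_iv_i^T=I$, then there is $J\subseteq[k]$ with $|J|=\lfloor j/4\rfloor$ such that $\|\sum_{i\in J}a_iv_i\|^2\ge\frac{j}{4k}\sum_{i\in J}a_i^2$ for all $a$.
\end{theorem}

\begin{theorem}[Gram--Schmidt Walk \cite{BDGL}]\label{gs}
Given finitely many vectors $v_i$ of norm at most $1$ in a Hilbert space, there are random signs $\beta_i$ with $\|\sum_i\beta_i\ip{v_i}{w}\|_{\psi_2}\lesssim\|w\|$ for every $w$.
\end{theorem}

Here $\|\cdot\|_{\psi_2}$ is the subgaussian norm. We also use the following facts, in which $g$ is a standard Gaussian vector and $\mathcal N$ denotes a covering number.
\begin{enumerate}
\item[(F1)] The Gaussian measure of an intersection of closed symmetric convex sets is at least the product of their measures \cite{Roy}.
\item[(F2)] Suppose that each of $N$ centered Gaussian processes has expected absolute supremum at most $M$ and all standard deviations at most $s$. Then their joint absolute supremum has expectation at most $M+O(s\sqrt{\log N})$. This follows from Gaussian concentration \cite[Ch.~3]{LT}.
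\item[(F3)] Every seminorm satisfies $\log\mathcal N(B_2,|\cdot|,\delta)\lesssim(\E|g|/\delta)^2$. This is the dual Sudakov inequality \cite[Ch.~3]{LT}.
\item[(F4)] If a centered process on $T\subseteq\R^D$ satisfies $\|Y_u-Y_v\|_{\psi_2}\le\|u-v\|$, then $\|\sup_{u,v}|Y_u-Y_v|\|_{\psi_2}\lesssim\E\sup_{u\in T}\ip gu$. This is Talagrand's comparison inequality \cite[Ch.~8]{Ve}.
\end{enumerate}

\subsection{Thin Simplices and Local Flatness}

The first lemma is a variant of a familiar combination of determinants and restricted invertibility; compare \cite{NTZ}.

\begin{lemma}\label{flat}
Let $A\subseteq X\cap B(c,r)$ be finite. There is an orthonormal basis $(e_i)$ of $\R^D$ such that the numbers $h_k:=\max_{x\in A}\big(\sum_{i\ge k}\ip{x-c}{e_i}^2\big)^{1/2}$ satisfy
\[
h_k\le r\sqrt k\,\Big(\prod_{j\le k}\tau_{\lceil j/16\rceil}(X)\Big)^{1/k}\le\frac{44\,r\,\sigma_k(X)}{\sqrt k},
\]
and $h_k=0$ for $k>|A|$.
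\end{lemma}

\begin{proof}
Choose $x_k\in A$ farthest from $c+\mathrm{span}(e_1,\dots,e_{k-1})$, and let $e_k$ be its normalized residual. Once all residuals vanish, complete the basis arbitrarily.

Suppose $h_k>0$. The matrix $B$ with columns $x_1-c,\dots,x_k-c$ has singular values $s_1\ge\dots\ge s_k$ with $\prod s_j=\prod h_j\ge h_k^k$. It suffices to show $s_j\le r\sqrt k\,\tau_{\lceil j/16\rceil}$. For $j\le16$ this follows from $\|B\|_F\le r\sqrt k$.

For $j>16$, apply Theorem \ref{ri} to the projections of the standard basis of $\R^k$ onto the top $j$ right singular directions of $B$. For $a$ supported on the resulting set $J$,
\[
\|Ba\|\ge s_j\sqrt{j/(4k)}\,\|a\|_2\ge s_j\|a\|_1/\sqrt k .
\]
Thus $\{x_i:i\in J\}$ has width at least $2s_j/\sqrt k$ and diameter at most $2r$. Since $|J|-1\ge\lceil j/16\rceil$, the first inequality follows. For the second, use $\tau_{\lceil j/16\rceil}\le16\sigma_k/j$ and $(k!)^{1/k}\ge k/e$.
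\end{proof}

\begin{lemma}\label{thin}
If all $k+1$ points of $S$ are within distance $h$ of an affine subspace of dimension at most $k/2$, then $\wid(S)\lesssim h/\sqrt k$. In particular $\tau_k\lesssim k^{-1/2}$.
\end{lemma}

\begin{proof}
Let $x'$ be the projection of $x$ onto the affine subspace. The vectors $a$ with $\sum a_x=0$ and $\sum a_xx'=0$ form a space of dimension at least $k/2$. Let $a$ be standard Gaussian in this space. Its coordinates have variances at most $1$ that sum to at least $k/2$, so $\E\|a\|_1\gtrsim k$. On the other hand,
\[
\tfrac12\wid(S)\,\E\|a\|_1\le\E\Big\|\sum_xa_x(x-x')\Big\|\le h\sqrt{k+1}.
\]
For the last claim, take a single point of $S$ as the affine subspace.
\end{proof}

\begin{lemma}\label{basic}
For $n\ge m$ we have $\sigma_n(X)\lesssim\sqrt{n/m}\,\sigma_m(X)$. If $\sigma_k(X)\le\sqrt k/176$, then $\ddim(X)\lesssim k$. In particular $\ddim(X)\lesssim\sigma(X)^2$.
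\end{lemma}

\begin{proof}
For $m\le k\le2m$ we have $k\tau_k\le2m\tau_m$. For $k>2m$, Lemmas \ref{flat} and \ref{thin} give $\tau_k\lesssim\sigma_m/\sqrt{mk}$. This proves the first claim.

If $\sigma_k\le\sqrt k/176$, every finite subset of $X\cap B(c,r)$ lies within $r/4$ of a ball of radius $r$ in a flat of dimension less than $k$. So it is covered by $e^{O(k)}$ balls of radius $r/2$. Iterating this covering proves the second claim.
\end{proof}

\section{Proofs of Theorems \ref{Thm1} and \ref{Thm2}}

\subsection{The Lower Bounds}

The argument extends the regular simplex example used in worst-case lower bounds \cite{PT}. Let $S\subseteq X$ have width $w>0$. Take $\alpha=1/\diam(S)$, and rescale so that $\diam(S)=\alpha=1$.

Let $x_0\in I\subsetneq S$. On combinations with $\sum a_x=0$, the functional $\sum a_xx\mapsto w\sum_{x\notin I}a_x$ has norm at most $1$. Hence there is $u$ with $\|u\|\le1$ such that $\ip u{x-x_0}$ equals $0$ on $I$ and $w$ on $S\setminus I$. The squared distances from $x\in S$ to the queries $y_\pm=x_0\pm u$ are at most $4$ and differ by $4\ip u{x-x_0}$. Therefore $K_1(x,y_+)-K_1(x,y_-)$ vanishes on $I$ and is at least $4w\int se^{-4s}d\mu$ on $S\setminus I$.

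For Theorem \ref{Thm1}, let $|S|=2m$, let $p$ be uniform on $S$, and let $I$ be the support of $q$. Since $p(S\setminus I)\ge\frac12$, the error at $y_+$ or $y_-$ is $\gtrsim_K w$.

For Theorem \ref{Thm2}, let $I$ be the smaller color class, or a single point if the coloring is constant. Then $S\setminus I$ is monochromatic and contains at least half of $S$. So the discrepancy at $y_+$ or $y_-$ is $\gtrsim_K|S|w$. \qed

\subsection{Localizing the Gaussian Kernel}

From now on $A\subseteq\R^D$ is a set of $n\ge2$ points.

\begin{lemma}\label{local}
Let $d=\ddim(A)$. There are a radius $1\le R\lesssim\sqrt d$, a set of centers $C\subseteq A$, and Hilbert space valued maps $u_c,w_c$ for $c\in C$, such that for all $x\in A$ and $y\in\R^D$,
\[
e^{-\|x-y\|^2/100}=\sum_{c}\ip{u_c(x)}{w_c(y)},\qquad\sum_c\|u_c(x)\|^2\le2,\qquad\sum_c\|w_c(y)\|^2\le2,
\]
and $u_c(x)=0$ unless $\|x-c\|\le R$.
\end{lemma}

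\begin{proof}
Let $r$ be a large constant times $\sqrt d$, and let $C$ be a maximal $r$-separated subset of $A$. For $x\in A$ choose $c(x)\in C$ within distance $r$. Call $b,c\in C$ \emph{far} if $\|b-c\|\ge4r$, and put $\gamma_{bc}=e^{-\|b-c\|^2/800}$. For each $c$,
\[
\sum_{b\text{ far from }c}\gamma_{bc}\le\sum_{t\ge4}(t+1)^de^{-t^2r^2/800}\le1 .
\]

Let $\phi(y)\in L^2(\R^D)$ be the square root of the density of $N(y,12.5I)$. Then $\ip{\phi(x)}{\phi(y)}=e^{-\|x-y\|^2/100}$. Let $\phi_b(y)$ be the restriction of $\phi(y)$ to the Voronoi cell of $b\in C$. If $b$ is far from $c=c(x)$, this cell lies in a half-space at distance at least $\|b-c\|/4$ from $x$. The Gaussian tail bound then gives $\|\phi_b(x)\|^2\le\gamma_{bc}^2$. The lemma holds with $R=5r$ and
\begin{align*}
u_c(x)&=\mathbf 1[c\text{ not far from }c(x)]\,\phi_c(x)\ \oplus\bigoplus_{b\text{ far from }c}\mathbf 1[c=c(x)]\,\gamma_{bc}^{-1/2}\phi_b(x),\\
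w_c(y)&=\phi_c(y)\ \oplus\bigoplus_{b\text{ far from }c}\gamma_{bc}^{1/2}\phi_b(y).\qedhere
\end{align*}
\end{proof}

We say that a vector $W=\bigoplus_{c\in C}W_c$ in a direct sum of Hilbert spaces is \emph{$R$-local at $y$} if $W_c=0$ whenever $\|y-c\|>R$.

\subsection{Low Rank plus Short Range}

Removing the large singular values of a matrix leaves a small remainder. For inner products of local vectors, we need the remainder to stay small even when its entries are weighted by squared distance. The minimization in Step 3 below is a matrix version of the obstacle decomposition used by Ouyang, Spector and Stockdale \cite{OSS} for the Riesz transform.

\begin{lemma}\label{decomp}
Let $I_1,I_2$ be disjoint finite sets. For $i\in I_1\cup I_2$, let $\Phi_i$ be $R$-local at $y_i$. Put $\Theta_{ij}=1+\|y_i-y_j\|^2/R^2$ and $M=(\ip{\Phi_i}{\Phi_j})_{i\in I_1,j\in I_2}$. Let $\lambda_j=2^j\lambda_0$, where $\lambda_0>0$. Then there are decompositions $M=L_j+E_j$ for $j\ge0$ such that
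\[
\sum_{j\ge0}\Big(\lambda_j\rank L_j+\lambda_j^{-1}\|\Theta\circ E_j\|_F^2\Big)\lesssim\sum_i\|\Phi_i\|^2 .
\]
\end{lemma}

\begin{proof}
We may assume $R=1$.

\emph{Step 1: a Gram matrix that dominates its derivatives.} Let $\xi_{ic}=(y_i-c,\|y_i-c\|^2)\in\R^{D+1}$. Then $\|\xi_{ic}\|^2\le2$ whenever $\Phi_{ic}\ne0$. Define
\[
F_{ic}=\Phi_{ic}\otimes\Big(1\oplus\bigoplus_{l\ge1}2^{-l}\xi_{ic}^{\otimes l}\Big),
\]
where the terms with $l\ge1$ are placed in orthogonal spaces for $i\in I_1$ and for $i\in I_2$. Let $F$ be the operator with rows $\bigoplus_cF_{ic}$, and let $G=FF^*$. The $I_1\times I_2$ block of $G$ is $M$, and $\tr G\le2\sum\|\Phi_i\|^2$. It therefore suffices to decompose $G$.

Let $G_l$ be the Gram matrix of the vectors $\bigoplus_c\Phi_{ic}\otimes\xi_{ic}^{\otimes l}$, and let $G_l'$ consist of its two diagonal blocks. Then $G=G_0+\sum_{l\ge1}4^{-l}G_l'$ and $G_1\preceq2G_1'$. For $e\in[D+1]$, let $\Delta_e$ have rows $\bigoplus_c\xi_{ic}(e)F_{ic}$. Then
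\begin{equation}\label{dom}
\sum_{e\le D+1}\Delta_e\Delta_e^*=G_1+\sum_{l\ge1}4^{-l}G'_{l+1}\preceq8G .
\end{equation}
For $e\le D$, let $\partial_e$ be the commutator with $\diag(y_i(e))$. It obeys the product rule, and $\Theta\circ B=B+\sum_{e\le D}\partial_e^2B$ for every matrix $B$. Comparing entries gives
\[
\partial_eG=\Delta_eF^*-F\Delta_e^*,\qquad\sum_{e\le D}\partial_e^2G=\Delta_{D+1}F^*+F\Delta_{D+1}^*-2\sum_{e\le D}\Delta_e\Delta_e^* .
\]
By \eqref{dom}, we have $-17G\preceq\sum_e\partial_e^2G\preceq17G$. Below, $e$ ranges over $[D]$.

\emph{Step 2: a smooth truncation.} Fix a real $\psi\in C_c^\infty(\R)$ with $\psi(t)=t$ on $[0,1]$. Put
\[
U=(I+G)^{-1},\qquad Y=\sum_eUF\Delta_e^*\Delta_eF^*U .
\]
We claim that every unitarily invariant norm satisfies
\begin{equation}\label{uin}
\uin{\Theta\circ\psi(G)}\lesssim\uin{GU^2}+\uin Y .
\end{equation}
We use the inequality $\uin{Z^*BZ}\le\|B\|_{\mathrm{op}}\uin{Z^*Z}$, which follows from the Cauchy--Schwarz inequality for such norms \cite[Ch.~IX]{Bh}. It implies $\uin S\le\uin P$ when $-P\preceq S\preceq P$.

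Since $|\psi(t)|\lesssim t/(1+t)^2$ for $t\ge0$, we only need to bound $\sum_e\partial_e^2\psi(G)$. By the Helffer--Sj\"ostrand formula \cite[Ch.~2]{Da}, $\psi(t)=\int(t-z)^{-1}d\nu(z)$ for a fixed complex measure $\nu$ on a bounded subset of $\mathbb C\setminus\R$ with $\int|\mathrm{Im}\,z|^{-3}d|\nu|<\infty$.

For such $z$, write $(G-z)^{-1}=BU$. The matrix $B$ commutes with $G$, and $\|B\|_{\mathrm{op}}\lesssim1/|\mathrm{Im}\,z|$. Put $Z_e=U^{1/2}(\partial_eG)U$. The product rule and the antisymmetry of $\partial_eG$ give
\[
\sum_e\partial_e^2(G-z)^{-1}=-BU\Big(\sum_e\partial_e^2G\Big)UB-2B\Big(\sum_eZ_e^*BZ_e\Big)B .
\]
The first term has norm at most $17\|B\|_{\mathrm{op}}^2\uin{GU^2}$. The second has norm at most $2\|B\|_{\mathrm{op}}^3\uin{\sum_eZ_e^*Z_e}$. Using $F^*UF\preceq I$, $U\preceq I$ and \eqref{dom},
\[
\sum_eZ_e^*Z_e\preceq2\sum_eU\Delta_eF^*UF\Delta_e^*U+2\sum_eUF\Delta_e^*U\Delta_eF^*U\preceq16GU^2+2Y .
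\]
Integrating over $z$ proves \eqref{uin}.

\emph{Step 3: an obstacle problem.} Put $N=\Theta\circ\psi(G)$, and let the real matrix $v$ minimize
\[
\tfrac12\ip v{\Theta\circ v}-\ip Nv+\|v\|_{S_1},
\]
where $\|\cdot\|_{S_1}$ is the trace norm. Then $g:=N-\Theta\circ v$ is a subgradient of the trace norm at $v$. That is, $\|g\|_{\mathrm{op}}\le1$ and $\ip gv=\|v\|_{S_1}$. So $g$ has at least $\rank v$ singular values equal to $1$, and $\rank v\le\|g\|_F^2$.

For $t\ge0$, the matrix $(e^{-t\Theta_{ij}})$ is positive semidefinite with diagonal at most $1$. Entrywise multiplication by it therefore contracts the trace norm, so $\ip g{(e^{-t\Theta_{ij}})\circ v}\le\ip gv$. Differentiating at $t=0$ gives $\ip g{\Theta\circ v}\ge0$, and hence $\|g\|_F^2\le\ip gN$.

If $g\neq0$, apply \eqref{uin} to the norm $\uin B=\sum_is_i(g)s_i(B)$, where $s_i$ denotes the $i$th largest singular value. By von Neumann's trace inequality,
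\[
\|g\|_F^2\le\uin N\lesssim\|g\|_F\|GU^2\|_F+\tr Y .
\]
Set $E=\psi(G)-v$ and $L=G-\psi(G)+v$. Then $G=L+E$ and $\Theta\circ E=g$, so
\begin{equation}\label{onelevel}
\rank L+\|\Theta\circ E\|_F^2\lesssim\#\{\text{eigenvalues of }G\text{ above }1\}+\|GU^2\|_F^2+\tr Y .
\end{equation}

\emph{Step 4: summing the levels.} Let $\gamma_b$ be the nonzero eigenvalues of $G$, and let $f_b$ be the corresponding orthonormal right singular vectors of $F$. Apply \eqref{onelevel} to the vectors $\Phi_i/\sqrt{\lambda_j}$, and multiply the decomposition by $\lambda_j$. The $j$th term in the lemma is then at most a constant times
\[
\sum_b\Big(\lambda_j\mathbf 1[\gamma_b>\lambda_j]+\frac{\lambda_j^3\gamma_b^2}{(\lambda_j+\gamma_b)^4}+\frac{\lambda_j\gamma_b}{(\lambda_j+\gamma_b)^2}\sum_e\|\Delta_ef_b\|^2\Big).
\]
The sum over $j$ is $\lesssim\sum_b\gamma_b+\sum_e\|\Delta_e\|_F^2$, which is at most $9\tr G$ by \eqref{dom}.
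\end{proof}

\subsection{Bounding the Gradient}

Given a subspace $V\subseteq\R^A$, call a random vector \emph{$V$-Gaussian} if it is centered Gaussian and its covariance is dominated by the orthogonal projection onto $V$. The matrices $J_j$ in the next proof come from the analysis of the randomized range finder in \cite{HMT}.

\begin{lemma}\label{grad}
For $x\in A$, let $\Psi(x)$ be $R$-local at $x$ with $\|\Psi(x)\|\le1$. Let $0<\theta\le1$. There is a subspace $V\subseteq\R^A$ of codimension at most $\theta n$ such that
\[
\E\Big\|\sum_{x\in A}a_x\ip{\Psi(x)}W(x-y)\Big\|^2\lesssim\frac{\sigma(A)^2R^2}\theta\|W\|^2
\]
for every $V$-Gaussian $a$, every $y\in\R^D$, and every $W$ that is $R$-local at $y$.
\end{lemma}

\begin{proof}
Write $\sigma=\sigma(A)$. For a pair $\omega=(y,W)$ as above with $\|W\|\le1$, let $B^\omega$ be the $n\times D$ matrix with rows $\ip{\Psi(x)}W(x-y)$. We show that for every finitely supported probability measure $\nu$ on such pairs, some orthogonal projection $P$ of corank $O(\theta n)$ satisfies
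\begin{equation}\label{avg}
\sum_\omega\nu_\omega\|PB^\omega\|_F^2\lesssim\sigma^2R^2/\theta .
\end{equation}

This suffices. By the minimax theorem and compactness, there is then a single matrix $0\preceq\Sigma\preceq I$ with $\tr(I-\Sigma)\lesssim\theta n$ and $\|\Sigma^{1/2}B^\omega\|_F^2\lesssim\sigma^2R^2/\theta$ for all $\omega$. Let $V$ be spanned by the eigenvectors of $\Sigma$ with eigenvalue at least $\frac12$, and rescale $\theta$ by a constant.

Apply Lemma \ref{decomp} to the vectors $\Psi(x)/\sqrt n$ and $\sqrt{\nu_\omega}\,W$, with $\lambda_0=1/(\theta n)$. For $M(x,\omega)=\sqrt{\nu_\omega/n}\,\ip{\Psi(x)}W$ we obtain $M=L_j+E_j$ with
\begin{equation}\label{levels}
\sum_j2^j\rank L_j\lesssim\theta n,\qquad\sum_j2^{-j}\|\Theta\circ E_j\|_F^2\lesssim\frac1{\theta n}.
\end{equation}
In particular $L_j=0$ for large $j$. So $M$ is the finite sum of $M_0=E_0$ and the matrices $M_j=E_j-E_{j-1}=L_{j-1}-L_j$, $j\geq1$.

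For $j\ge1$, let $\Omega_j$ be independent $D\times2^{j+2}$ standard Gaussian matrices. Let the kernel of $P$ be spanned by the vectors $u$ and $(u_x\ip xg)_{x\in A}$, where $j\ge1$, $u$ is in the column space of $M_j$, and $g$ is a column of $\Omega_j$. By \eqref{levels}, this kernel has dimension $O(\theta n)$.

Now fix $\omega=(y,W)$. For each $i\ge0$, take the basis that Lemma \ref{flat} gives for $A\cap B(y,2^iR)$. Let $\Pi_j$ project onto the joint span of the first $\lfloor2^{j-i-1}\rfloor$ vectors of these bases. These projections increase with $j$, with $\Pi_0=0$ and $\rank\Pi_j\le2^j$. Using the least $i$ with $x\in B(y,2^iR)$, we get
\begin{equation}\label{resid}
\|(I-\Pi_j)(x-y)\|^2\lesssim8^i2^{-j}\sigma^2R^2\lesssim2^{-j}\sigma^2R^2\,\Theta(x,\omega)^2\qquad(x\in A).
\end{equation}

Let $B_j$ have rows $M_j(x,\omega)(x-y)$, so that $\sum_jB_j=\sqrt{\nu_\omega/n}\,B^\omega$. Let the $k$ columns of $O_j$ be an orthonormal basis of the range of $\Pi_j$. Put
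\[
J_j=\Omega_j(O_j^T\Omega_j)^+O_j^T=\Pi_j+(I-\Pi_j)\Omega_j(O_j^T\Omega_j)^+O_j^T,
\]
where $+$ denotes the pseudoinverse, and $J_j=0$ if $k=0$. By the definition of $P$, we have $PB_jJ_j=0$.

The matrices $(I-\Pi_j)\Omega_j$ and $O_j^T\Omega_j$ are independent, and
\[
\E\|(O_j^T\Omega_j)^+\|_F^2=\frac{k}{2^{j+2}-k-1}\le1
\]
by \cite[Proposition 10.2]{HMT}. So the matrices $B_j(J_j-\Pi_j)$ are independent and centered, with second moments at most $\|B_j(I-\Pi_j)\|_F^2$. Hence
\begin{align*}
\E\Big\|P\sum_jB_j\Big\|_F^2&\le\E\Big\|\sum_jB_j(I-J_j)\Big\|_F^2\\
&\le\Big\|\sum_jB_j(I-\Pi_j)\Big\|_F^2+\sum_j\|B_j(I-\Pi_j)\|_F^2 .
\end{align*}
The first term equals $\sum_i\|(\sum_{j\le i}B_j)(\Pi_{i+1}-\Pi_i)\|_F^2$, and $\sum_{j\le i}M_j=E_i$. By \eqref{resid}, both terms are therefore at most a constant times
\[
\sigma^2R^2\sum_j2^{-j}\sum_x\Theta(x,\omega)^2E_j(x,\omega)^2 .
\]
Sum over $\omega$ and use \eqref{levels}. This shows that \eqref{avg} holds in expectation, and hence for some choice of the $\Omega_j$.
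\end{proof}

\subsection{Chaining with Tangent Planes}

In the next lemma the entropy grows like $\delta^{-3}$, so Dudley's integral diverges. Passing to tangent planes gains a second power of $\delta$ at each step.

\begin{lemma}\label{chain}
Let $Z$ be a convex subset of a Euclidean space with diameter at most $\Delta$, and let $\Delta,\Gamma\ge1$. Let $|\cdot|_*\le\|\cdot\|$ be a norm with $\log\mathcal N(B_2,|\cdot|_*,\delta)\le\Gamma^2\delta^{-3}$ for $0<\delta\le1$. Let $f$ be a linear combination of finitely many smooth functions with centered jointly Gaussian coefficients. Suppose that at each point of $Z$, for all $v,w$,
\begin{gather*}
\|f\|_{L^2}\le1,\qquad\|\partial_v\partial_wf\|_{L^2}\le|v|_*|w|_*,\\
\|\nabla f\|_{L^2}\le\Gamma,\qquad\|\nabla\partial_vf\|_{L^2}\le\Gamma|v|_* ,
\end{gather*}
where $\partial_v$ is the directional derivative and $L^2$ refers to the randomness. Then $\E\sup_Z|f|\lesssim\Delta^2\Gamma$.
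\end{lemma}

\begin{proof}
By rescaling, assume $\Delta=1$. Choose $2^{-j}$-nets $Z_j\subseteq Z$ for $|\cdot|_*$ with $|Z_0|=1$ and $\log|Z_j|\lesssim\Gamma^28^j$. For $\zeta\in Z$, let $\zeta_j$ be a nearest point of $Z_j$, and put
\[
f_j(\zeta)=f(\zeta_j)+\ip{\nabla f(\zeta_j)}{\zeta-\zeta_j}.
\]
Then $f_j(\zeta)\to f(\zeta)$ and $\E\sup|f_0|\le1+\Gamma$. The increment $f_{j+1}(\zeta)-f_j(\zeta)$ equals
\[
\big[f(\zeta_{j+1})-f(\zeta_j)-\ip{\nabla f(\zeta_j)}{\zeta_{j+1}-\zeta_j}\big]+\ip{\nabla f(\zeta_{j+1})-\nabla f(\zeta_j)}{\zeta-\zeta_{j+1}} .
\]
Integrating the hypotheses along the segment $[\zeta_j,\zeta_{j+1}]$ shows that both terms have standard deviation $O(4^{-j})$. It also shows that $\E\|\nabla f(\zeta_{j+1})-\nabla f(\zeta_j)\|\lesssim\Gamma2^{-j}$. Thus, over all $\zeta$ with a given pair $(\zeta_j,\zeta_{j+1})$, the expected absolute supremum of the increment is $O(\Gamma2^{-j})$. By (F2),
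\[
\E\sup_Z|f_{j+1}-f_j|\lesssim\Gamma2^{-j}+4^{-j}\,\Gamma\,8^{j/2}\lesssim\Gamma2^{-j/2}.
\]
Summing over $j$ proves the lemma.
\end{proof}

\subsection{A Single Scale}

Call a kernel \emph{single-scale} if it has the form $\mathsf k(x,y)=\int e^{-s\|x-y\|^2}d\mu(s)$ for a probability measure $\mu$ on $[1,2]$.

Let $\varphi$ be a feature map with $\ip{\varphi(x)}{\varphi(y)}=e^{-\|x-y\|^2}$. It has unit norm, and its first and second derivatives in unit directions have norm $O(1)$.

Given a center $c$ and a positive definite matrix $\Xi$, put
\[
T=(I+\Xi)^{-1/2},\qquad\rho(y)^2=\ip{(I-T^2)(y-c)}{y-c}.
\]
The function $\rho$ is $1$-Lipschitz, and $\rho(y)^2=\min_v\big(\ip{\Xi v}v+\|y-c-v\|^2\big)$. Expanding the squares gives
\begin{equation}\label{tilt}
\|x-y\|^2=\|T^{-1}(x-c)-T(y-c)\|^2-\ip{\Xi(x-c)}{x-c}+\rho(y)^2 .
\end{equation}
This identity lets us stretch the data in directions where it is flat, and shrink the queries in the same directions.

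\begin{prop}\label{single}
Let $\mathsf k$ be single-scale and $0<\theta\le1$. There are a subspace $V\subseteq\R^A$ of codimension at most $\theta n$ and a partition of $\R^D$ into at most $n$ sets $Q$ such that, for each $Q$ and each $V$-Gaussian $a$,
\[
\E\sup_{y\in Q}\Big|\sum_{x\in A}a_x\mathsf k(x,y)\Big|\lesssim\sigma(A)\sqrt{\ddim(A)/\theta}.
\]
\end{prop}

\begin{proof}
Take $R,C,u_c,w_c$ from Lemma \ref{local}, and put $\Lambda=44R\,\sigma(A)$. We prove the bound $O(\Lambda/\sqrt\theta)$.

\emph{Step 1: local ellipsoids.} For $c\in C$, take the basis of Lemma \ref{flat} for $A\cap B(c,R)$, so that $h_k^2\le\Lambda^2/k$. Let $\chi(t)=\min\{t^2,t^{3/4}\}$. Let $\Xi_c$ be diagonal in this basis, with $i$th entry $R^{-2}+\chi(i/\Lambda^2)$, and define $T_c,\rho_c$ accordingly. Summation by parts gives, for $x\in A\cap B(c,R)$,
\[
\ip{\Xi_c(x-c)}{x-c}\le1+\int_0^\infty\frac{\chi'(t)}t\,dt=6 .
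\]
We also have
\[
\tr T_c^3\le\Lambda^2\int_0^\infty(1+\chi(t))^{-3/2}dt\le9\Lambda^2,\qquad\rho_c(y)\ge\frac{\|y-c\|}{2R}.
\]
The $i$th semiaxis of $\mathcal E_c=\{v:\ip{\Xi_cv}v\le1\}$ is at most $7\Lambda^2/i$ for $i\le7\Lambda^2$, and at most $\frac12$ afterwards. By a volume comparison, $\mathcal E_c$ is covered by $e^{O(\Lambda^2)}$ unit balls.

\emph{Step 2: the subspace.} Write $\bar s=s-0.01$. Define $\Psi(x)=\bigoplus_c\Psi_c(x)$, where $\Psi_c(x)$ is the vector-valued function in $L^2(\mu)$ given by
\[
\Psi_c(x)(s)=e^{\bar s\ip{\Xi_c(x-c)}{x-c}}\ u_c(x)\otimes\varphi\big(\sqrt{\bar s}\,T_c^{-1}(x-c)\big).
\]
Then $\Psi(x)$ is $R$-local at $x$ and $\|\Psi(x)\|\lesssim1$. So the Gram matrix of these vectors is bounded by $O(1/\theta)$ on a subspace of codimension at most $\theta n/2$. Intersect this subspace with those of Lemma \ref{grad} for the radii $2^iR$ and the parameters $2^{-i-2}\theta$, $i\ge0$. Call the result $V$.

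For $V$-Gaussian $a$, and all $W$ and $y_0$, we then have
\begin{align}
\Big\|\sum_xa_x\ip{\Psi(x)}W\Big\|_{L^2}&\lesssim\frac{\|W\|}{\sqrt\theta},\label{scalar}\\
\Big\|\sum_xa_x\ip{\Psi(x)}W(x-y_0)\Big\|_{L^2}&\lesssim\frac\Lambda{\sqrt\theta}\Big(\sum_c(1+\rho_c(y_0))^4\|W_c\|^2\Big)^{1/2}.\label{vector}
\end{align}
To see \eqref{vector}, split $W=\sum_iW^{(i)}$ according to the least $i\ge0$ with $\|c-y_0\|\le2^iR$. The $i$th part contributes $O(2^{3i/2}\Lambda\|W^{(i)}\|/\sqrt\theta)$. Now use $2^i\lesssim1+\rho_c(y_0)$ and Cauchy--Schwarz.

\emph{Step 3: grouping the queries.} Partition $\R^D$ according to which center $c^*$ minimizes $\rho_c(y)$, breaking ties arbitrarily. Fix one part $Q$. If $y\in Q$ and $t-1\le\rho_{c^*}(y)<t$ for an integer $t\ge1$, then $y\in c^*+t\mathcal E_{c^*}+tB_2$. For each $t$, these queries therefore fall into $e^{O(\Lambda^2)}$ groups, and each group has a base point $y_0$ with
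\begin{equation}\label{group}
\|y-y_0\|\le2t\quad\text{and}\quad\min_c\rho_c(y)\ge t-1\qquad\text{for all $y$ in the group.}
\end{equation}

\emph{Step 4: one group.} For $\zeta=(z,b)\in\R^D\times\R$, put
\[
F_\zeta(x)=\int e^{-s(\|x-y_0\|^2-2\ip{x-y_0}z+b)}d\mu(s),\qquad f(\zeta)=\sum_xa_xF_\zeta(x).
\]
If $b=\|z\|^2$, then $F_\zeta(x)=\mathsf k(x,y_0+z)$. Let $Z$ be the convex hull of the points $(z,\|z\|^2)$ with $y_0+z$ in the group. Its diameter is at most $8t^2$.

With $y'=y_0+(s/\bar s)z$, we have
\[
s\big(\|x-y_0\|^2-2\ip{x-y_0}z\big)=0.01\|x-y_0\|^2+\bar s\|x-y'\|^2-\tfrac{s^2}{\bar s}\|z\|^2 .
\]
Apply Lemma \ref{local} to the first term on the right, and \eqref{tilt} to the second. This gives $F_\zeta(x)=\ip{\Psi(x)}{W(\zeta)}$, where
\begin{align*}
W_c(\zeta)(s)&=e^{\ell_{c,s}(\zeta)}\ w_c(y_0)\otimes\varphi\big(\sqrt{\bar s}\,T_c(y'-c)\big),\\
\ell_{c,s}(\zeta)&=-\bar s\rho_c(y')^2+\tfrac{s^2}{\bar s}\|z\|^2-sb
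=-\bar sr_c^2-2s\ip{m_c}z+\tfrac{s^2}{\bar s}\|T_cz\|^2-sb .
\end{align*}
Here $r_c=\rho_c(y_0)$ and $m_c=(I-T_c^2)(y_0-c)$, so $\|m_c\|\le r_c$. Note that the factors $w_c(y_0)$ do not depend on $\zeta$.

Suppose that $y=y_0+z$ is in the group and $b=\|z\|^2$. Then $\|y'-y\|\le2t/99$ and $s^2/\bar s-s\le1/99$. The first formula for $\ell_{c,s}$ gives
\[
\ell_{c,s}(\zeta)\le-0.49\rho_c(y)^2+0.05t^2 .
\]
By \eqref{group}, $t\le\rho_c(y)+1$ and $r_c\le3\rho_c(y)+2$. Hence
\begin{equation}\label{decay}
\ell_{c,s}(\zeta)\le1-(t^2+r_c^2)/60 .
\end{equation}
The second formula shows that $\ell_{c,s}$ is convex, so \eqref{decay} holds on all of $Z$.

Put $\pi_c=\frac12\|w_c(y_0)\|^2$, so that $0<\sum_c\pi_c\le1$. For $v=(z,b)$, define the norms
\[
|v|_c^2=\frac12\Big(\|T_cz\|^2+\frac{\ip{m_c}z^2}{1+r_c^2}+b^2\Big),\qquad|v|_*=\Big(\sum_c\pi_c|v|_c^4\Big)^{1/4}\le\|v\| .
\]
On $Z$ we have $|\partial_v\ell_{c,s}|\lesssim(t+r_c)|v|_c$ and $|\partial_v\partial_w\ell_{c,s}|\lesssim|v|_c|w|_c$. Combine these bounds with \eqref{decay}, the derivative bounds for $\varphi$, and H\"older's inequality. For $j=0,1,2$ and $\zeta\in Z$ we obtain
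\begin{equation}\label{derivs}
\Big(\sum_c(1+r_c)^4\|\partial_{v_1}\cdots\partial_{v_j}W_c(\zeta)\|^2\Big)^{1/2}\lesssim e^{-t^2/100}\prod_{i\le j}|v_i|_* .
\end{equation}

Next we bound the entropy of $|\cdot|_*$. Write $|v|_c=\|S_cv\|$. The cubes of the singular values of $S_c$ sum to $O(\Lambda^2)$. Let $S_c'$ keep only the singular values above $\delta$, so that $\|S_c'\|_F^2\lesssim\Lambda^2/\delta$. The seminorm $|v|'=(\sum_c\pi_c\|S_c'v\|^4)^{1/4}$ satisfies $|v|_*\le|v|'+\delta\|v\|$ and $\E|g|'\lesssim\Lambda/\sqrt\delta$. By (F3), after changing $\delta$ by a constant factor,
\[
\log\mathcal N(B_2,|\cdot|_*,\delta)\lesssim\Lambda^2\delta^{-3}.
\]

Finally, differentiating the definition of $F_\zeta$ gives
\[
\nabla_\zeta F_\zeta(x)=\ip{\Psi(x)}{sW(\zeta)}\,\big(2(x-y_0),-1\big),
\]
where $s\in[1,2]$ acts by multiplication. By \eqref{scalar}, \eqref{vector} and \eqref{derivs}, a constant multiple of $\sqrt\theta\,e^{t^2/100}f$ satisfies the hypotheses of Lemma \ref{chain} with $\Gamma=O(\Lambda)$. Thus
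\[
\E\sup_Z|f|\lesssim t^4e^{-t^2/100}\Lambda/\sqrt\theta,
\]
and every value of $f$ on $Z$ has standard deviation $O(e^{-t^2/100}/\sqrt\theta)$.

By (F2), the same bound on the expected supremum holds for the union of the $e^{O(\Lambda^2)}$ groups with a given $t$. Summing over $t$ finishes the proof.
\end{proof}

\subsection{Coresets and Colorings}

Thickness and doubling dimension are invariant under scaling, so we may take $\alpha=1$. An admissible kernel is then a convex combination
\begin{equation}\label{scales}
K(x,y)=\sum_{i\in\mathbb Z}\mu_i\,\mathsf k_i(2^{i/2}x,2^{i/2}y),\qquad\mu_i=\mu\big([2^i,2^{i+1})\big),
\end{equation}
where each $\mathsf k_i$ is single-scale and $\sum_i\mu_i|i|^3<\infty$.

\begin{lemma}\label{step}
Let $n\ge n_0:=2/\delta_0$, $w\in(0,1]^A$ and $a^0\in(-1,1)^A$. There is $a$ such that $a^0+a\in[-1,1]^A$ has at least $\delta_0n$ coordinates equal to $\pm1$, and
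\[
\sum_xw_xa_x=0,\qquad\sup_y\Big|\sum_xw_xa_xK(x,y)\Big|\lesssim_K\sigma(A)\sqrt{\ddim(A)} .
\]
\end{lemma}

\begin{proof}
Apply Proposition \ref{single} to $\mathsf k_i$ and $2^{i/2}A$, with $\theta_i=\delta_0/(10+10i^2)$. Intersect all the resulting subspaces with the hyperplane of vectors summing to zero. Since $\sum\theta_i\le\delta_0/3$, the intersection $V$ has codimension at most $\delta_0n$.

If $a$ is standard Gaussian in $V'=\diag(w)^{-1}V$, then $\diag(w)a$ is $V$-Gaussian. For each $i$ and each part $Q$ of the $i$th partition, consider the set of $a\in V'$ with
\[
\sup_{y\in Q}\Big|\sum_xw_xa_x\mathsf k_i(2^{i/2}x,y)\Big|\le C_0\,\theta_i^{-3/2}\sigma(A)\sqrt{\ddim(A)} .
\]
It is closed, symmetric and convex. For a large constant $C_0$, it has measure at least $1-\theta_i$ by Markov's inequality. By (F1), the intersection of all these sets has measure at least $\prod_i(1-\theta_i)^n\ge e^{-\delta_0n}$. Apply Theorem \ref{pc} to this intersection, and use \eqref{scales} and $\sum_i\mu_i\theta_i^{-3/2}<\infty$.
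\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm1}]
We reweight by partial colorings, as in \cite{RR}. Suppose that the current probability measure $p$ has $N>m$ atoms. If $N<2n_0$, replace it by any one of its atoms, at a cost of at most $1\lesssim1/m$.

Otherwise, let $A$ consist of the $\lceil N/2\rceil$ lightest atoms. Apply Lemma \ref{step} with $w_x=Np_x/2\le1$ and $a^0=0$. After possibly negating $a$, at least $\delta_0N/4$ of its coordinates equal $-1$. Replace $p_x$ by $(1+a_x)p_x$ on $A$. The result is a probability measure with at most $(1-\delta_0/4)N$ atoms. By Lemma \ref{basic}, the error of this step is
\[
\lesssim_K\frac{\sigma_N(X)\sqrt{d_N}}N\lesssim\frac{\sigma_m(X)\sqrt{d_m}}m\cdot\sqrt{\frac mN\log_2\frac{2N}m}.
\]
Repeat until at most $m$ atoms remain. The values of $N$ decrease geometrically, so the last factors have a bounded sum.
\end{proof}

\begin{proof}[Proof of Corollary \ref{char}]
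Theorem \ref{Thm1} gives $\tau_k\lesssim_K\err_K(X,\lceil k/2\rceil)$. This proves the first inequality and the ``only if'' direction. The other inequalities follow from Theorem \ref{Thm1} and Lemma \ref{basic}.

If $\tau_k=O(k^{-\gamma})$ with $\frac12<\gamma\le1$, then $\sigma_k=O(k^{1-\gamma})=o(\sqrt k)$. So $\ddim(X)<\infty$ by Lemma \ref{basic}, and Theorem \ref{Thm1} gives the ``if'' direction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm2}]
For (a), start from $a^0=0$ and repeatedly apply Lemma \ref{step}, with $w=1$, to the coordinates that are not yet $\pm1$. When fewer than $n_0$ remain, round them arbitrarily. The number of remaining coordinates spends $O(1)$ rounds in each dyadic range. This gives the stated bound, and only the final rounding changes the sum of the coordinates.

For (b), we color cell by cell, as in \cite{Tai,BR}. Let $A\subseteq X$ have at most $n$ points, and put $\Gamma=\sum_{k\le n}\tau_k(X)\ge1$.

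\emph{Claim.} Let $P\subseteq A\cap B(c,1)$ and let $\mathsf k$ be single-scale. There are vectors $\Psi(x)$, $x\in P$, of norm at most $1$ with the following property. If random signs satisfy $\|\sum_{x\in P}\beta_x\ip{\Psi(x)}W\|_{\psi_2}\le L\|W\|$ for all $W$, then
\[
Y:=\sup_y\ e^{\|y-c\|^2/8}\Big|\sum_{x\in P}\beta_x\mathsf k(x,y)\Big|\qquad\text{satisfies}\qquad\|Y\|_{\psi_2}\lesssim L\Gamma .
\]

We may assume that the signs are centered, by multiplying them all by one independent random sign. Take the basis of Lemma \ref{flat} for $P$. Carleman's inequality gives $\sum_kh_k/\sqrt k\lesssim\Gamma$. So $\eta_j:=h_{2^j}+2^{-j}$ satisfies $\sum_{j\ge0}2^{j/2}\eta_j\lesssim\Gamma$.

Let $\Xi$ be diagonal, with entry $1+2^{j/2}/(\Gamma\eta_j)$ at the indices in $[2^j,2^{j+1})$. Then
\[
\ip{\Xi(x-c)}{x-c}\lesssim1\quad(x\in P),\qquad\|T\|_F\lesssim\Gamma,\qquad\rho(y)^2\ge\tfrac12\|y-c\|^2 .
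\]
By \eqref{tilt}, $\mathsf k(x,y)=\ip{\Psi(x)}{W(y)}$ for the functions of $s$ given by
\[
\Psi(x)=e^{s\ip{\Xi(x-c)}{x-c}}\varphi(\sqrt s\,T^{-1}(x-c)),\qquad W(y)=e^{-s\rho(y)^2}\varphi(\sqrt s\,T(y-c)).
\]
Here $\|\Psi(x)\|\lesssim1$, and we normalize by a constant.

Consider the shell $t-1\le\|y-c\|\le t$. On it, $W$ has norm $O(e^{-(t-1)^2/2})$. As a function of $(T(y-c),\rho(y)^2)$, its Lipschitz constant obeys the same bound. These pairs form a set of Gaussian width $O(t^2\Gamma)$. By (F4), the supremum defining $Y$, restricted to the shell, has $\psi_2$-norm $O(L\Gamma t^2e^{t^2/8-(t-1)^2/2})$. Summing over $t$ proves the claim.

Now split $A$ into the Voronoi cells of a maximal $1$-separated subset. For $i>0$, split each cell further into \emph{parts} around a maximal $2^{-i/2}$-separated subset of that cell. There are at most $2^{d(1+i/2)}$ parts per cell. For $i\le0$, the cell itself is the only part. For each $i$ and each part $P$, with center $c_P$, apply the claim to $\mathsf k_i$ after scaling by $2^{i/2}$. This gives vectors $\Psi_{i,P}(x)$ and a random variable $Y_{i,P}$.

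Fix a cell. To each of its points $x$, assign the direct sum over all $(i,P)$ of $\mathbf 1[x\in P]\Psi_{i,P}(x)/(2+2|i|)$, with one more coordinate equal to $\frac12$. These vectors have norm at most $1$. By Theorem \ref{gs} and a union bound, the cell has a coloring with sum $O(1)$ and
\[
Y_{i,P}\lesssim_d(1+|i|)^{3/2}\Gamma\qquad\text{for all }i,P.
\]
Negating whole cells preserves these bounds, so we can make the total sum $O(1)$, as in \cite{Co}.

For every $y$ and $i$, the definition of $d$ gives
\[
\sum_Pe^{-2^i\|y-c_P\|^2/8}\lesssim_d1+2^{-id/2},
\]
where the sum runs over the parts of all cells. Indeed, for $i\le0$ the centers are $1$-separated. For $i>0$ and $t\ge1$, a ball of radius $t2^{-i/2}$ meets at most $(t+1)^d$ cells and contains at most $(t+1)^d$ centers from each. By \eqref{scales}, the discrepancy is
\[
\lesssim_d\Gamma\sum_i\mu_i(1+|i|)^{3/2}(1+2^{-id/2})\lesssim_{K,d}\Gamma .\qedhere
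\]
\end{proof}

\section{Applications to Specific Data Sets and Kernels}

\subsection{Data on a Smooth Surface}

Low intrinsic dimension alone does not give coresets of size $O(1/\varepsilon)$. The surface must also have at least half as many derivatives as dimensions.

\begin{coro}
Let $K$ be the Gaussian, Laplacian or a Mat\'ern kernel. Let $X=\Phi([0,1]^d)$, where $\Phi:[0,1]^d\to H$ is bi-Lipschitz and of class $C^\ell$ for an integer $\ell\ge1$. At every bandwidth, every data set in $X$ has
\begin{enumerate}
\item[(i)] an unweighted $\varepsilon$-coreset of size $O(1/\varepsilon)$ if $d<2\ell$;
\item[(ii)] a weighted $\varepsilon$-coreset of size $O(1/\varepsilon)$ if $d=2\ell$;
\item[(iii)] an unweighted $\varepsilon$-coreset of size $O(\varepsilon^{-2d/(d+2\ell)})$ if $d>2\ell$.
\end{enumerate}
The constants depend only on $K,d,\ell$ and the bi-Lipschitz and $C^\ell$ bounds of $\Phi$. If $H$ is infinite-dimensional, then (ii) and (iii) are optimal over such maps, even for weighted coresets.
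\end{coro}

\begin{proof}
The doubling dimension of $X$ is bounded in terms of the listed parameters. A subset of $X$ of diameter $r$ has its preimage in a cube of side $O(\min\{r,1\})$. For large $k$, cut this cube into equal subcubes, whose number is a small constant times $k$. On each subcube, replace $\Phi$ by a Taylor polynomial of degree $\ell-1$. The coefficients span a space of dimension at most $k/2$, and the error is $O(rk^{-\ell/d})$. By Lemma \ref{thin}, $\tau_k(X)=O(k^{-1/2-\ell/d})$. Now (i), (ii) and (iii) follow from Theorems \ref{Thm2}(b), \ref{Thm1} and \ref{Thm2}(a), respectively.

For optimality, take a smooth function $\chi$ supported in $(-\frac12,\frac12)^d$ with $\chi(0)=1$, and orthonormal vectors $e_j$. The maps
\[
\Phi(u)=\Big(u,\ N^{-\ell}\sum_{j\in[N]^d}\chi(Nu-j)e_j\Big)
\]
obey the required bounds uniformly in $N$. The $N^d$ points $\Phi(j/N)$ have bounded diameter and width at least $2N^{-\ell-d/2}$. Apply the lower bound of Theorem \ref{Thm1}.
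\end{proof}

\subsection{The Laplacian and Jensen--Shannon Kernels}

Theorem \ref{Thm2}(b) also covers the fixed-dimension cases left open in \cite{BR,Co}. For the Laplacian kernel this is immediate, since $\tau_k(\R^D)=0$ for $k>D$.

The Jensen--Shannon kernel on the probability simplex in $\R^D$ is
\[
\exp\Big(-\alpha\sum_{i\le D}J(x_i,y_i)\Big),\qquad J(a,b)=\frac a2\ln\frac{2a}{a+b}+\frac b2\ln\frac{2b}{a+b}.
\]

\begin{coro}
The Jensen--Shannon kernel has unweighted $\varepsilon$-coresets of size $O_D(1/\varepsilon)$, uniformly in $\alpha$.
\end{coro}

\begin{proof}
There is a curve $\gamma$ in a Hilbert space with $J(a,b)=\|\gamma(a)-\gamma(b)\|^2$ \cite{FT}. So the kernel is a Gaussian kernel on a subset of $X=\gamma([0,1])^D$. The ratio $J(a,b)/(\sqrt a-\sqrt b)^2$ depends only on $a/b$, and extends to a continuous positive function on $[0,\infty]$. Hence $t\mapsto\gamma(t^2)$ is bi-Lipschitz, and $\ddim(X)=O_D(1)$.

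Consider a subset of $X$ of diameter $r$. Each of its $D$ coordinate projections lies within $O(r/N)$ of a set of $N$ points. So the subset lies within $O(r\sqrt D/N)$ of a subspace of dimension $ND$. Lemma \ref{thin} gives $\tau_k(X)=O_D(k^{-3/2})$, which is summable.
\end{proof}

\section{The Quadratic Gap}

In the following example, a good error-correcting code is perturbed by an exponentially small amount. The perturbation does not change the order of $\sigma(X)$, but the kernel detects it.

\begin{proof}[Proof of Theorem \ref{Thm3}]
By the Gilbert--Varshamov bound, there is a linear code $\mathcal G\subseteq\mathbb F_2^d$ with $n=2^{\lceil d/2\rceil}$ elements and minimum distance at least $d/10$. Let $\iota>0$ be a small constant, and let $|u|$ denote Hamming weight.

We have $e^{-\iota^2|u|}=\E(-1)^{\ip\xi u}$, where $\xi$ has independent Bernoulli coordinates with mean $(1-e^{-\iota^2})/2$. So on $\mathcal G$,
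\[
e^{-\iota^2|u|}=\sum_\chi\nu(\chi)\chi(u)
\]
for a probability measure $\nu$ on the $n$ characters of $\mathcal G$. The entropy of $\nu$ is at most that of $\xi$, which is at most $\frac1{20}\log n$ when $\iota$ is small. By Markov's inequality, the set $\mathcal T=\{\chi:\nu(\chi)\ge n^{-0.1}\}$ has $\nu(\mathcal T)\ge\frac12$.

Let $\pi$ be a uniformly random bijection from the characters to $[n]$. Call a character $\psi$ \emph{good} if $\pi(\chi\psi)\le n\nu(\chi)$ for some $\chi\in\mathcal T$. For fixed $\psi$, these events are pairwise negatively correlated, and their probabilities have a sum $s\in[\frac14,1]$. Hence $\psi$ is good with probability at least $s-s^2/2\ge\frac18$. Fix $\pi$ with at least $n/8$ good characters, and define
\[
b(\chi)=\frac d{\max\{\pi(\chi),n^{0.9}\}},\qquad\eta(u)=\big(b(\chi)\chi(u)\big)_\chi\in\R^n,
\]
\[
X=\{(\iota u,\eta(u)):u\in\mathcal G\}\subseteq\R^d\times\R^n .
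\]
Note that $\|\eta(u)\|=\|b\|\lesssim dn^{-0.45}$ for every $u$.

Clearly $\ddim(X)\le\log_2n\le d$. All distances in $X$ are $\gtrsim\sqrt d$. For every $j$, the set $X$ lies within $O(d/\sqrt j)$ of a subspace of dimension at most $d+j$. Lemma \ref{thin} gives $k\tau_k\lesssim\sqrt d$ for $k\ge4d$, and $k\tau_k\lesssim\sqrt k$ always. Thus $\sigma(X)\lesssim\sqrt d$.

For $a\in\R^{\mathcal G}$ and $v\in\mathcal G$, put
\[
\hat a(\psi)=\sum_ua_u\psi(u),\qquad V(v)=\sum_ua_ue^{-\iota^2|u+v|}\eta(u).
\]
By orthogonality of characters and the definition of good characters,
\[
\frac1n\sum_v\|V(v)\|^2=\sum_\psi\hat a(\psi)^2\sum_\chi\nu(\chi)^2b(\chi\psi)^2\ge\frac{d^2}{n^2}\sum_{\psi\text{ good}}\hat a(\psi)^2 .
\]
Apply Theorem \ref{ri} to the vectors $(\psi(u)/\sqrt n)_{\psi\text{ good}}$, $u\in\mathcal G$. It gives $J\subseteq\mathcal G$ with $|J|\gtrsim n$ such that the last sum is at least $n\|a\|_2^2/32$ for all $a$ supported on $J$.

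Let $p$ be uniform on $J$, let $q$ be any weighted coreset with at most $m=\lfloor|J|/2\rfloor$ atoms, and let $a=p-q$. Then $\|a\|_2^2\gtrsim1/n$. So there are $v\in\mathcal G$ and a unit vector $e$ with $\ip{V(v)}e\gtrsim d/n$. Take $\alpha=1$. The signed errors at the two queries $(\iota v,\pm e)$ differ by
\[
2\exp(-1-\|b\|^2)\sum_ua_u\exp(-\iota^2|u+v|)\sinh\big(2\ip{\eta(u)}e\big).
\]
Since $\|a\|_1\le2$, the sum equals $2\ip{V(v)}e+O(d^3n^{-1.35})$, which is $\gtrsim d/n$ for large $d$. Therefore $m\cdot\err_K(X,m)\gtrsim d$.
\end{proof}

\section{Conclusions and Potential Future Questions}

At the worst bandwidth, the thickness of the simplices in a data set decides which polynomial coreset rates between $1/\varepsilon$ and $1/\varepsilon^2$ it admits. The answer is the same for all admissible kernels. We end with three questions that our proofs leave open.

First, at the rate $1/\varepsilon$ our characterization is for weighted coresets. For bounded discrepancy, we showed that $\sup_kk\tau_k<\infty$ is necessary and that $\sum_k\tau_k<\infty$ is sufficient for the Gaussian, Laplacian and Mat\'ern kernels. What is the exact condition?

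Second, Theorem \ref{Thm1} is an existence result. We have not given an efficient separation oracle for the convex set in Lemma \ref{step}. Can such coresets be found in time polynomial in the number of points and the ambient dimension?

Third, the factor $\sqrt{\ddim(X)}$ is necessary in general, but not for every $X$. For $X=\R^D$, Theorem \ref{Thm1} gives only $O(D/\varepsilon)$. Which geometric property places $\mathcal C_K(X)$ within the range from $\sigma(X)$ to $\sigma(X)^2$?

\end{document}
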